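# A THRESHOLD FOR THE EXPONENT OF A SECOND ORDER CORRECTION IN SQP WITH ONE DEGREE OF FREEDOM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The second order correction of He, Diao and Gao contains a term $\|d_k\|^\tau$, where any $\tau>2$ is allowed. We ask whether the value of $\tau$ matters when the correction is applied at every iteration together with Powell's BFGS update. We consider a regular solution with $n-1$ active constraints, at which the third derivative of the Lagrangian along the tangent is nonzero. We take $2.2\le\tau<3$, initial matrices in an explicit open set, and starting points near the solution in an open cone. The order of convergence is then the golden ratio $\varphi$ if and only if $\tau\ge 3\varphi/2=2.427\ldots$. Below this threshold the R-order is smaller, and the ratio of successive logarithmic errors has no limit. It is governed by a circle homeomorphism on an explicit convex heptagon. For uncountably many $\tau$ its limit points fill an interval.

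## 1. Introduction

We study the local convergence of Sequential Quadratic Programming (SQP) for the problem

$$
\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad g_j(x)=0\ \ (j=1,\dots,m'),\qquad g_j(x)\le 0\ \ (j=m'+1,\dots,m),
$$

where $x\in E^n$ and $n\ge2$.

Quasi-Newton SQP methods converge superlinearly under well known conditions, provided that unit steps are taken (see [2–5]). A line search on the penalty function

$$
\Phi(x)=f(x)+r\sum_{j\le m'}|g_j(x)|+r\sum_{j>m'}\max(0,g_j(x)) \tag{1.1}
$$

may reject these steps. The usual remedy is a second order correction of the SQP direction $d_k$ [6–8]. The feasible method of Panier and Tits [9] shifts the correction by $\|d_k\|^\tau$, with $2<\tau<3$.

He, Diao and Gao [1] compute a correction with such a shift from one linear system. Their theory requires only $\tau>2$, and their experiments use $\tau=2.99$. Following Ref.[10], they try the uncorrected step first, and they show that the correction is eventually switched off. Their analysis therefore says nothing about how good the corrected step is for different $\tau$. The other analyses known to us also give the same conclusion for every permitted $\tau$.

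The purpose of this paper is to find how the order of the corrected iteration depends on $\tau$. We apply the correction of Ref.[1] at every iteration, and we treat regular solutions $x^*$ with one degree of freedom and a nonzero third derivative along the tangent. In this case one expects the order $\varphi=(1+\sqrt5)/2$ of the secant method. Put

$$
e_k=\|x_k-x^*\|,\qquad w_k=\frac{\log e_{k+1}}{\log e_k},\qquad \tau^*=\frac{3\varphi}{2}.
$$

The Q-order is $\liminf w_k$ and the R-order is $\liminf|\log e_k|^{1/k}$ (see [11]). For the open set of starting data described in Section 2, sufficiently near $x^*$, we prove the following.

* If $\tau^*\le\tau<3$, then $w_k\to\varphi$.
* If $2.2\le\tau<\tau^*$, the R-order is less than $\varphi$, the sequence $w_k$ does not converge, and the points $(1/w_{k-1},w_k)$ approach a heptagon.
* For uncountably many $\tau\in(2.2,2.4)$, these points accumulate on the whole heptagon.

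The mechanism is as follows. The shift turns each step away from the tangent by a small angle, and the symmetric update passes the square of this angle into the reduced Hessian. At the golden rate this error is about $e_{k-1}^{2\tau/\varphi-2}$. It exceeds the ordinary secant error $e_{k-1}$ when $\tau<\tau^*$.

Irregular orders are known for unconstrained variable metric methods with exact line search, through examples of Yuan [12] and of Liu, Li and Wen [13]. There an objective function is constructed around one trajectory. Here the oscillation occurs on an open set of data for every problem satisfying our assumptions. Invariant polygons of planar maps with one expanding and one collapsing branch were studied by Szalai and Osinga [14] in nonsmooth mechanics. Our heptagon is of that kind, and we construct it directly.

Section 2 states the algorithm and the assumptions. Section 3 proves local convergence and derives a recurrence for the errors. Section 4 analyses the order, and Section 5 gives an example with numerical values.

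## 2. Algorithm

Let $L(x,\lambda)=f(x)+\sum_j\lambda_jg_j(x)$. Given $x_k$ and a symmetric positive definite matrix $H_k$, let $d_k$ and $\lambda^k$ be the solution and multiplier of

$$
\text{(QP)}\qquad \min\ \nabla f(x_k)^Td+\tfrac12d^TH_kd\quad\text{s.t.}\quad g_j(x_k)+\nabla g_j(x_k)^Td\ \begin{cases}=0,&j\le m',\\ \le0,&j>m'.\end{cases}
$$

Let $\overline M=\{j: j\le m'\text{ or }\lambda^k_j>0\}$. The corrected direction $\hat d_k$ of Ref.[1] solves

$$
\text{(LS)}\qquad\begin{cases}H_kd+\nabla f(x_k)+\sum_{j\in\overline M}\lambda_j\nabla g_j(x_k)=0,\\[2pt] g_j(x_k)+\nabla g_j(x_k)^Td=-g_j(x_k+d_k)+\|d_k\|^\tau\quad(j\in\overline M).\end{cases}
$$

Let $\Psi_k(d)$ be obtained from $\Phi(x_k+d)$ by linearizing $f$ and the $g_j$ at $x_k$ and adding $\frac12d^TH_kd$. Let $\Phi_k$ be the maximum of $\Phi(x_j)$ over $\max(0,k-3)\le j\le k$. The following is Algorithm A of Ref.[1] without its trial of the uncorrected step, and with the update used in the experiments there.

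**Algorithm B.**

*Parameters.* $r>0$, $0<\mu_2<\mu_1<1$, $2<\tau<3$, $\overline\alpha_0=1$.

*Data.* A point $x_0$ and a symmetric positive definite matrix $H_0$. Set $k=0$.

*Step 1.* Solve (QP). Stop if $d_k=0$.

*Step 2.* Solve (LS). Use $\hat d_k=d_k$ if (LS) is inconsistent or $\|\hat d_k-d_k\|>\|d_k\|$.

*Step 3.* Put $x(\alpha)=x_k+\alpha d_k+\alpha^2(\hat d_k-d_k)$. Let $\alpha_k$ be the first of $\overline\alpha_k,\overline\alpha_k/2,\dots$ for which

$$
\rho_k(\alpha)=\frac{\Phi_k-\Phi(x(\alpha))}{\Psi_k(0)-\Psi_k(\alpha d_k)}\ge\mu_2,
$$

and set $x_{k+1}=x(\alpha_k)$. Take $\overline\alpha_{k+1}=2\alpha_k$ if $2\alpha_k\le1$ and $\rho_k(\alpha_k)\ge\mu_1$. Otherwise take $\overline\alpha_{k+1}=\alpha_k$.

*Step 4.* Put $s_k=x_{k+1}-x_k$ and $y_k=\nabla_xL(x_{k+1},\lambda^k)-\nabla_xL(x_k,\lambda^k)$. If $s_k^Ty_k\ge0.2\,s_k^TH_ks_k$, put $\tilde y_k=y_k$ and call the update *undamped*. Otherwise let $\tilde y_k$ be the convex combination of $y_k$ and $H_ks_k$ for which equality holds [3]. Set

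$$
H_{k+1}=H_k-\frac{H_ks_ks_k^TH_k}{s_k^TH_ks_k}+\frac{\tilde y_k\tilde y_k^T}{s_k^T\tilde y_k},
$$

increase $k$ by one and return to Step 1.

We assume the following throughout.

**A1.** The functions $f,g_j$ are three times continuously differentiable near a K-T point $x^*$ with multiplier $\lambda^*$, and $r>\|\lambda^*\|_\infty$.

**A2.** Exactly $n-1$ constraints are active at $x^*$. Their gradients are linearly independent, the active inequalities have positive multipliers, and the second order sufficient condition holds.

We take $x^*=0$. Let $c(x)$ be the vector of active constraints, and put

$$
N(x)=\nabla c(x),\qquad N=N(0),\qquad \ell(x)=L(x,\lambda^*),\qquad W=\nabla^2\ell(0).
$$

Choose $z$ with $N^Tz=0$ and $z^TWz=1$. The matrix $W$ may be indefinite.

**A3.** The number $\gamma=\frac12\ell'''(0)[z,z,z]$ is nonzero.

We fix the sign of $z$ so that $\gamma>0$. The map $N^T$ is a bijection from $V=\{\nu:z^TW\nu=0\}$ onto $E^{n-1}$. Define $b,q\in V$ by

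$$
N^Tb=(1,\dots,1)^T,\qquad N^Tq=\tfrac12c''(0)[z,z].
$$

We shall start from $x_0=\epsilon v$ with $\epsilon>0$ small. For $s^TWs>0$, write

$$
U(H,s)=H-\frac{Hss^TH}{s^THs}+\frac{Wss^TW}{s^TWs}.
$$

The first two iterations will be described by

$$
\bar t=\frac{z^T(H_0-W)v}{z^TH_0z},\quad \bar s=\bar tz-v,\quad \bar H_1=U(H_0,\bar s),\quad \eta=z^T\bar H_1z,\quad \bar H_2=U(\bar H_1,z).
$$

Call $(v,H_0)$ *admissible* if $H_0$ is positive definite, $v$ is not parallel to $z$, and

$$
\bar t>0,\quad \bar s^TH_0\bar s<5\,\bar s^TW\bar s,\quad 1<\eta<5,\quad \gamma\eta+2q^T\bar H_1z>0,\quad b^T(\bar H_2-W)b>0. \tag{2.1}
$$

These conditions are open and are unchanged by positive scaling of $v$. The two bounds containing 5 prevent damping. The others make the two leading error terms have the same sign.

**Lemma 2.1.** *Suppose that $H_0$ and $H_0-W$ are positive definite and $z^TH_0z<5$. Then $(v,H_0)$ is admissible for every $v$ that is sufficiently near $z$ and not parallel to $z$.*

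*Proof.* If $s^TWs>0$, then

$$
x^T(U(H_0,s)-W)x=\min_\xi\,(x+\xi s)^TH_0(x+\xi s)-\min_\xi\,(x+\xi s)^TW(x+\xi s),
$$

which is positive unless $x$ is parallel to $s$.

At $v=z$ we have $0<\bar t<1$, the vector $\bar s$ is parallel to $z$, and $\bar H_1=\bar H_2=U(H_0,z)$. In particular $\eta=1$ and $q^T\bar H_1z=q^TWz=0$. Hence all inequalities in (2.1) except $\eta>1$ hold at $v=z$, and they persist nearby. If $v$ is not parallel to $z$, neither is $\bar s$, and so $\eta-1=z^T(\bar H_1-W)z>0$. ∎

Such matrices always exist. One example is $H_0=W+Wzz^TW+\beta NN^T$ with $\beta$ large.

## 3. Local Convergence

We first study the *full step iteration* $x_{k+1}=x_k+\hat d_k$, with the update of Step 4. Write

$$
x_k=t_kz+\nu_k\quad(\nu_k\in V),\qquad \Gamma_k=H_k-W.
$$

For small $e_k$ there is a unique $z_k=z+\zeta_k$ with $\zeta_k\in V$ and $N(x_k)^Tz_k=0$, and $\zeta_k=O(e_k)$.

In the next two lemmas the matrices $H_j$ lie in a fixed compact set of positive definite matrices. All estimates are uniform over this set. The notation $A\asymp B$ means that $A/B$ lies between two positive constants.

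**Lemma 3.1.** *If $e_k$ is small, then $\overline M$ is the active set at $x^*$, $\|d_k\|\asymp e_k$ and $\hat d_k-d_k=O(e_k^2)$. The full step satisfies $y_k-Ws_k=O(e_k^2)$ and*

$$
\nu_{k+1}=\|d_k\|^\tau b+O(e_k^3+e_{k+1}^2)=O(e_k^2), \tag{3.1}
$$

$$
t_{k+1}=-z_k^T\Gamma_ks_k-\gamma t_k^2+O(e_k\|\nu_k\|)+o(e_k^2), \tag{3.2}
$$

$$
z^T(y_k-Ws_k)=(t_{k+1}-t_k)\big[\gamma(t_k+t_{k+1})-2q^T\Gamma_ks_k\big]+O(e_k\|\nu_k\|)+o(e_k^2). \tag{3.3}
$$

*Proof.* The system

$$
H_kd+N(x_k)\Delta\lambda=-\nabla\ell(x_k),\qquad N(x_k)^Td=-c(x_k) \tag{3.4}
$$

is uniformly nonsingular, so its solution is $O(e_k)$. By A2 it gives the solution of (QP), with $\Delta\lambda$ the active part of $\lambda^k-\lambda^*$. Hence $\overline M$ is the active set.

By (3.4), both $c(x_k)=N^T\nu_k+O(e_k^2)$ and $z_k^T\nabla\ell(x_k)=t_k+O(e_k^2)$ are $O(\|d_k\|)$. Thus $\|d_k\|\asymp e_k$. The right sides of (LS) and (3.4) differ by $O(e_k^2)$, so $\hat d_k-d_k=O(e_k^2)$. In particular, the safeguard in Step 2 is not used.

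Next,

$$
c(x_{k+1})=c(x_k+d_k)+N(x_k)^T(\hat d_k-d_k)+O(e_k^3)=\|d_k\|^\tau N^Tb+O(e_k^3).
$$

Since $c(x_{k+1})=N^T\nu_{k+1}+O(e_{k+1}^2)$ and $e_{k+1}=O(e_k)$, we obtain (3.1).

Multiplying the first equation of (LS) by $z_k^T$ gives

$$
0=z_k^T\Gamma_ks_k+z_k^TWx_{k+1}+\tfrac12\ell'''(0)[z,x_k,x_k]+o(e_k^2).
$$

Here $z_k^TWx_{k+1}=t_{k+1}+\zeta_k^TW\nu_{k+1}=t_{k+1}+O(e_k^3)$. This proves (3.2).

Finally,

$$
y_k=\nabla\ell(x_{k+1})-\nabla\ell(x_k)+(N(x_{k+1})-N(x_k))\Delta\lambda=Ws_k+O(e_k^2).
$$

Up to the remainder in (3.3), Taylor's formula gives

$$
z^T(y_k-Ws_k)=\gamma(t_{k+1}^2-t_k^2)+2(t_{k+1}-t_k)\,q^TN\Delta\lambda .
$$

By (3.4), $N\Delta\lambda=-\Gamma_ks_k-Wx_{k+1}+O(e_k^2)$. Also $q^TWx_{k+1}=q^TW\nu_{k+1}=O(e_k^2)$. This proves (3.3). ∎

When the denominators are nonzero, put

$$
\theta_k=\frac{\|d_{k-1}\|^\tau}{t_k},\qquad \sigma_k=\frac{\nu_k-\nu_{k+1}}{t_k-t_{k+1}},\qquad \chi_k=\frac{y_k-Ws_k}{t_{k+1}-t_k}.
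$$

Then $s_k=(t_{k+1}-t_k)(z+\sigma_k)$. If update $k-1$ is undamped, the secant equation reads $\Gamma_k(z+\sigma_{k-1})=\chi_{k-1}$. Since $\Gamma_k$ is symmetric, it follows that

$$
z_k^T\Gamma_k(z+\sigma_k)=\chi_{k-1}^T(z+\sigma_k+\zeta_k-\sigma_{k-1})+(\sigma_{k-1}-\zeta_k)^T\Gamma_k(\sigma_{k-1}-\sigma_k). \tag{3.5}
$$

**Lemma 3.2.** *Suppose that steps $k-2$, $k-1$, $k$ are full, update $k-1$ is undamped, $t_{k-1}t_k\ne0$, and*

$$
e_{k-2},\quad |t_k/t_{k-1}|,\quad |\theta_{k-1}|,\quad|\theta_k|,\quad\|\Gamma_{k-1}z\|\ \le\ \delta .
$$

*For small $\delta$, update $k$ is undamped. As $\delta\to0$, we have $e_k=(1+o(1))|t_k|\,\|z\|$ and*

$$
\frac{t_{k+1}}{t_k}=(\gamma+o(1))\,t_{k-1}+(b^T\Gamma_kb+o(1))\,\theta_{k-1}^2+O(|\theta_{k-1}\theta_k|), \tag{3.6}
$$

$$
\|\Gamma_kz\|+\|H_{k+1}-H_k\|=O(|t_{k-1}|+|\theta_{k-1}|+|\theta_k|). \tag{3.7}
$$

*Proof.* Let $j=k-1$ or $j=k$. Since $\tau<3$, (3.1) gives

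$$
\nu_j=t_j\theta_j(b+o(1))+O(t_j^2+\|\nu_j\|^2).
$$

Hence $\nu_j=o(|t_j|)$, $e_j=(1+o(1))|t_j|\,\|z\|$ and $\nu_{j+1}=O(t_j^2)$. Provided that $t_{j+1}=o(|t_j|)$, we obtain

$$
\sigma_j=\theta_j(b+o(1))+O(|t_j|). \tag{3.8}
$$

This applies to $j=k-1$ by hypothesis. It gives $\Gamma_{k-1}s_{k-1}=o(|t_{k-1}|)$, so Lemma 3.1 yields

$$
\chi_{k-1}=O(|t_{k-1}|),\qquad z^T\chi_{k-1}=(\gamma+o(1))\,t_{k-1}.
$$

Therefore $\Gamma_kz=\chi_{k-1}-\Gamma_k\sigma_{k-1}=O(|t_{k-1}|+|\theta_{k-1}|)$. By (3.2), $t_{k+1}=o(|t_k|)$. Thus (3.8) also holds for $j=k$, and

$$
t_{k+1}/t_k=(1+o(1))\,z_k^T\Gamma_k(z+\sigma_k)+O(|t_k|).
$$

The first term on the right of (3.5) is $(\gamma+o(1))t_{k-1}$. By (3.8), the second is

$$
(b^T\Gamma_kb+o(1))\,\theta_{k-1}^2+O(|\theta_{k-1}\theta_k|)+o(|t_{k-1}|).
$$

This proves (3.6).

From $y_k-H_ks_k=(y_k-Ws_k)-\Gamma_ks_k$ we get

$$
\|y_k-H_ks_k\|/\|s_k\|=O(|t_{k-1}|+|\theta_{k-1}|+|\theta_k|).
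$$

So update $k$ is undamped, and the update formula gives the same bound for $H_{k+1}-H_k$. ∎

In logarithms, (3.6) leads to the map

$$
F(u,w)=\Big(\frac1w,\ 1+\frac{\min(1,\,2\tau u-2)}{w}\Big),
$$

which we consider on the compact set

$$
D=\{(u,w):\ 0.49\le u\le1.01,\ \ 1.05\le w\le1.01+u\}.
$$

Let $\tau\ge2.2$ and $(u,w)\in D$. The point $(u',w')=F(u,w)$ satisfies $0.495\le u'\le0.96$ and $1.07\le w'\le1+u'$. Hence $F(D)\subset\operatorname{int}D$. Moreover,

$$
\min(w-1,\ \tau u-1,\ \tau-w)\ge0.05,\qquad (\tau u-1)+(\tau-w)\ge\min(1,2\tau u-2)+0.008. \tag{3.9}
$$

To check the last inequality, note that $\tau-u-\min(2-\tau u,\tau u-1)$ is least at $u=3/(2\tau)$. Its value there is $\tau-\frac12-\frac3{2\tau}>1.018$.

**Theorem 3.3.** *Let $2.2\le\tau<3$, and let $\mathcal K$ be a compact set of admissible pairs. There is $\epsilon_0>0$ such that the following holds for $(v,H_0)\in\mathcal K$ and $x_0=\epsilon v$ with $0<\epsilon<\epsilon_0$.*

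*Algorithm B takes the full step at every iteration and converges to $x^*$. For $k\ge1$ we have $t_k>0$ and $e_k\asymp t_k$. For $k\ge3$, the numbers $a_k=-\log t_k$ satisfy*

$$
a_{k+1}=a_k+\min(a_{k-1},\ 2\tau a_{k-2}-2a_{k-1})+O(1). \tag{3.10}
$$

*The points $Z_k=(a_{k-2}/a_{k-1},\,a_k/a_{k-1})$ lie in $D$, and*

$$
Z_3=(1,2)+O(1/|\log\epsilon|),\qquad Z_{k+1}=F(Z_k)+O(1/a_k). \tag{3.11}
$$

*The constants are independent of $k$, $\epsilon$ and the pair in $\mathcal K$.*

*Proof.* By compactness it is enough to consider pairs near one admissible pair. We analyse the full step iteration and check the line search at the end.

*The first three steps.* By (3.1) and (3.2), $x_1=\epsilon\bar tz+O(\epsilon^2)$. Hence $s_0=\epsilon\bar s+O(\epsilon^2)$. By (2.1), update 0 is undamped and $H_1=\bar H_1+O(\epsilon)$. In the same way,

$$
t_2=(1-1/\eta)t_1+O(\epsilon^2),\qquad s_1=-(t_1/\eta)z+O(\epsilon^2),
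$$

update 1 is undamped, and $H_2=\bar H_2+O(\epsilon)$.

Since $\bar H_2z=Wz$, we have $\Gamma_2z=O(\epsilon)$ and hence $t_3=O(\epsilon^2)$. The vectors $\sigma_1,\sigma_2,\zeta_2,\chi_1$ are all $O(\epsilon)$. Now (3.2), (3.3) and (3.5) give

$$
t_3=t_2\,z^T\chi_1-\gamma t_2^2+o(\epsilon^2)=t_1t_2\big(\gamma+2q^T\bar H_1z/\eta\big)+o(\epsilon^2).
$$

By (2.1), $t_1\asymp t_2\asymp\epsilon$ and $t_3\asymp\epsilon^2$. This proves the statement about $Z_3$. Note that $(1,2)\in\operatorname{int}D$.

*The induction.* Choose a closed ball $\mathcal B$ of positive definite matrices about $\bar H_2$ on which $b^T(H-W)b$ is bounded below by a positive constant. Let $k\ge3$. Suppose that $t_1,\dots,t_k>0$, that $Z_3,\dots,Z_k\in D$, and that $H_2,\dots,H_k\in\mathcal B$. Suppose also that Lemma 3.2 has been applied at the indices $3,\dots,k-1$.

With $Z_k=(u,w)$ we have

$$
t_k/t_{k-1}=t_{k-1}^{\,w-1},\qquad\theta_{k-1}\asymp t_{k-1}^{\,\tau u-1},\qquad\theta_k\asymp t_{k-1}^{\,\tau-w}.
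$$

By (3.9), these three numbers are $O(t_{k-1}^{0.05})$, and

$$
\theta_{k-1}\theta_k=O\big(t_{k-1}^{0.008}\,(t_{k-1}+\theta_{k-1}^2)\big).
$$

Also $\Gamma_{k-1}z=O(\epsilon^{0.05})$. For $k=3$ this was shown above, and for $k>3$ it follows from (3.7). So Lemma 3.2 applies at index $k$ with $\delta=O(\epsilon^{0.05})$, uniformly in $k$. Both leading terms in (3.6) are positive, and therefore

$$
t_{k+1}\asymp t_k\big(t_{k-1}+t_{k-2}^{2\tau}/t_{k-1}^2\big).
$$

This gives $t_{k+1}>0$, (3.10) and (3.11). Since $F(D)\subset\operatorname{int}D$, we have $Z_{k+1}\in D$ for small $\epsilon$.

Since $a_j\ge1.05\,a_{j-1}$ for $3\le j\le k$, (3.7) gives

$$
\|H_{k+1}-H_2\|\le C\sum_{i\ge0}\exp(-0.05\cdot1.05^{\,i}a_2).
$$

The right side tends to zero with $\epsilon$, so $H_{k+1}\in\mathcal B$. This completes the induction, and $a_k\to\infty$.

*The line search.* By A1 and A2, $\Phi(x)\ge\ell(x)+c_1\|c(x)\|$ near $0$ for some $c_1>0$. For $x=tz+\nu$ we have

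$$
\ell(x)-\ell(0)=\tfrac12t^2+O(\|\nu\|^2+\|x\|^3),\qquad \nu=O(\|c(x)\|+\|x\|^2).
$$

Hence $\Phi(x)-\Phi(0)\ge c_2(\|x\|^2+\|c(x)\|)$ with $c_2>0$.

Put $\Delta_k=\Phi_k-\Phi(0)$. For $k\le3$ we have $\Delta_k\ge c_2\|c(x_0)\|\asymp\epsilon$, because $v$ is not parallel to $z$. For $k>3$ we have $\Delta_k\ge c_2e_{k-1}^2$. In both cases $e_k^2/\Delta_k\to0$ as $\epsilon\to0$, uniformly in $k$.

At $x_k+d_k$ and at $x_{k+1}$, both $\ell-\ell(0)$ and $c$ are $O(e_k^2)$. Therefore $\Phi(x_{k+1})$ and $\Psi_k(d_k)=f(x_k+d_k)+O(e_k^2)$ are both $\Phi(0)+O(e_k^2)$. The denominator of $\rho_k(1)$ is at least $\frac12d_k^TH_kd_k>0$, since $r>\|\lambda^k\|_\infty$ (Lemma 2.2 of Ref.[1]). Consequently

$$
\rho_k(1)\ge\frac{\Delta_k-Ce_k^2}{\Delta_k+Ce_k^2}\ge\mu_2 .
$$

Since $\overline\alpha_0=1$, we obtain $\alpha_k=\overline\alpha_k=1$ for all $k$. ∎

## 4. Order of Convergence

We now study $F$. Put $T=2\tau$. For a parameter $\xi$, define $X_j=X_j(\xi)$ for all integers $j$ by

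$$
X_0=1,\quad X_1=\xi,\quad X_2=1+\xi,\qquad X_{j+3}=X_{j+2}-2X_{j+1}+TX_j. \tag{4.1}
$$

In particular,

$$
\begin{aligned}
X_3&=T+1-\xi, & X_4&=T-1+(T-3)\xi,\\
X_5&=(2T-1)\xi-3, & X_6&=T^2-T-1+(5-T)\xi,\\
X_7&=2T^2-2T+5+(T^2-8T+7)\xi,\quad & X_8&=7-3T+(3T^2-7T-3)\xi.
\end{aligned}
$$

The affine functions $h_j=3X_{j+1}-TX_j$ satisfy the same recurrence. We have $h_{-1}=0$, $h_0=3\xi-T$, $h_1=3-(T-3)\xi$, and

$$
\begin{gathered}
h_2=h_1-2h_0,\qquad h_3=(T-2)h_0-h_1,\qquad h_4=(T+2)h_0+(T-3)h_1,\\
h_5=(6-3T)h_0+(2T-1)h_1,\qquad h_6=(T^2-7T+2)h_0+(5-T)h_1 .
\end{gathered}\tag{4.2}
$$

Put $R_j=X_{j+1}/X_j$ and $P_j=(X_{j-1}/X_j,\,R_j)$. If $X_j>0$ and $P_j(\xi)\in D$, the definition of $F$ gives

$$
F(P_j(\xi))=\begin{cases}P_{j+1}(\xi),&h_{j-1}(\xi)\ge0,\\ P_1(R_j(\xi)),&h_{j-1}(\xi)\le0.\end{cases}\tag{4.3}
$$

For $1\le\xi\le2$, the point $P_1(\xi)$ and its orbit lie in $D$. Hence all the $X_j$ met along this orbit are positive.

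**Lemma 4.1.** *Let $4.4\le T<3\varphi$. There is a convex heptagon in $D$ whose boundary $\Pi$ is mapped onto itself by $F$. The restriction $F|_\Pi$ is an orientation preserving, piecewise linear fractional homeomorphism. Some iterate of $F$ maps a neighbourhood of $\Pi$ into $\Pi$.*

*Proof.* Since $T<3\varphi$, the interval $I=(T/3,\,3/(T-3))$ on which $h_0,h_1>0$ is nonempty. On $I$ the ratio $h_1/h_0$ decreases from $\infty$ to $0$. It takes the values $T-2$ and $2$, respectively, at

$$
\xi_4=\frac{T^2-2T+3}{4T-9}\ <\ \xi_3=\frac{2T+3}{T+3}\ <\ 2 .
$$

By (4.2), on $I$ the function $h_2$ has the sign of $\xi_3-\xi$, and $h_3$ has the sign of $\xi-\xi_4$. On $[\xi_4,\xi_3]$ we have

$$
h_4>0,\qquad h_5\ge(T+4)h_0>0,\qquad h_6\le-8h_0<0. \tag{4.4}
$$

Put $\xi_-=R_3(\xi_3)$ and $\xi_+=R_4(\xi_4)$. Both lie in $(1,2)$, being second coordinates of points of $F(D)$. We have $X_{j+3}=X_{j+2}+X_{j+1}-h_j$ and $h_2(\xi_3)=h_3(\xi_4)=0$. Hence, for all $j$,

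$$
X_j(\xi_-)=\frac{X_{j+3}(\xi_3)}{X_3(\xi_3)},\qquad X_j(\xi_+)=\frac{X_{j+4}(\xi_4)}{X_4(\xi_4)}, \tag{4.5}
$$

and the $h_j$ are shifted and scaled in the same way. Thus $h_0,h_1>0>h_3$ at $\xi_-$, and $h_0,h_1>0>h_2$ at $\xi_+$. It follows that $\xi_\pm\in I$ and

$$
\xi_-<\xi_4<\xi_3<\xi_+ .
$$

Define $S_j=P_j(I_j)$, where

$$
I_1=I_2=I_3=[\xi_-,\xi_+],\qquad I_4=[\xi_-,\xi_3],\qquad I_5=I_6=I_7=[\xi_4,\xi_3].
$$

Since (4.1) is linear and invertible, each $S_j$ is a nondegenerate straight segment. Orient it by increasing $\xi$. By (4.5), the segments

$$
S_1,\ S_5,\ S_2,\ S_6,\ S_3,\ S_7,\ S_4 \tag{4.6}
$$

join end to end in this order and form a closed curve $\Pi$.

*Convexity.* We claim that $h_j\ge0$ on $I_1$ for all $j\le1$. This is known for $j\ge-1$. For $j\le-2$, the endpoint values of $h_j$ are positive multiples of $h_{j+3}(\xi_3)$ and $h_{j+4}(\xi_4)$. Since $h_2(\xi_4)>0$, the claim follows by downward induction.

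For a point $(u,w)$, extend $(Y_0,Y_1,Y_2)=(u,1,w)$ backwards by the recurrence, and put $\psi_i(u,w)=3Y_{1-i}-TY_{-i}$. These functions are affine and not identically zero, and

$$
\psi_i(P_j)=h_{j-1-i}/X_j .
$$

Hence $\psi_1,\dots,\psi_7\ge0$ on $\Pi$, and $\psi_j=0$ on $S_j$. For $1\le i<j$, the function $\psi_i$ is positive in the relative interior of $S_j$. So the seven segments lie on seven distinct supporting lines of $\Pi$, and $\Pi$ bounds a convex heptagon.

*The map on $\Pi$.* By (4.3), $F$ maps $S_1,S_5,S_2,S_6$ onto $S_2,S_6,S_3,S_7$, respectively. It maps $P_3([\xi_-,\xi_3])$ onto $S_4$ and $P_4([\xi_4,\xi_3])$ onto $S_5$. In all these cases $\xi$ is preserved.

The remaining arcs are $P_3([\xi_3,\xi_+])$, $S_7$ and $P_4([\xi_-,\xi_4])$. They are consecutive on $\Pi$, and they are mapped into $S_1$ by $R_3$, $R_7$ and $R_4$. The formulas for the $X_j$ show that these three functions have positive derivatives. By (4.5), their images are the consecutive intervals

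$$
[\xi_-,R_3(\xi_+)],\qquad[R_3(\xi_+),R_4(\xi_-)],\qquad[R_4(\xi_-),\xi_+].
$$

Thus $F|_\Pi$ is an orientation preserving homeomorphism.

*Attraction.* Every orbit in $\Pi$ visits $S_1$. The parameters $\xi_3,\xi_4$ return as $\xi_-,\xi_+$, so every orbit contains a point $P_1(\xi)$ with $\xi\ne\xi_3,\xi_4$. Its next return to $S_1$ comes from a point with $Tu>3$ and lands in the relative interior of $S_1$. Near that point $F(u,w)=P_1(w)$, so a whole neighbourhood is mapped into $S_1$. Hence each point of $\Pi$ has a neighbourhood that some iterate of $F$ maps into $\Pi$. Compactness and invariance finish the proof. ∎

We use the following classical facts about an orientation preserving circle homeomorphism with lift $\tilde F$ and rotation number $\omega$ (see [15], Chapters II and VI).

* The number $\omega$ depends continuously on $\tilde F$ in the uniform norm.
* If $\tilde F^{\,j}(x)\ge x+i$ for some $x$, then $\omega\ge i/j$. The same holds with both inequalities reversed.
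* (Denjoy's theorem, with break points.) Suppose that the map is $C^2$ with positive derivative on each of finitely many closed arcs covering the circle, and that $\omega$ is irrational. Then the map is topologically conjugate to a rotation. In particular, every forward orbit is dense and there is exactly one invariant probability measure.

Identify $\Pi$ with the circle by giving each side in (4.6) length $1/7$, affinely in $\xi$. Take the lift that advances $S_1$ by two sides, and call its rotation number $\omega(\tau)$.

**Lemma 4.2.** *On $[2.2,\,2.4]$ the function $\omega(\tau)$ takes every value in $[5/18,\,7/25]$.*

*Proof.* The lift depends continuously on $\tau$, and so does $\omega$. A return to $S_1$ through $R_j$ takes $j$ iterations. By (4.6), it makes one turn for $j=3,4$ and two turns for $j=7$. The decimals below are rounded values of rational numbers, and every comparison between them has a margin above $10^{-4}$.

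For $\tau=2.2$ we have $\xi_-\approx1.48011$, $\xi_4\approx1.57674$, $\xi_3\approx1.59459$, and

$$
R_3=\frac{17+7\xi}{27-5\xi},\qquad R_4=\frac{39\xi-15}{17+7\xi}.
$$

The successive returns of $\xi=1.494$ are

$$
1.494\xrightarrow{4}1.57572\xrightarrow{4}1.65726\xrightarrow{3}1.52833\xrightarrow{4}1.61039\xrightarrow{3}1.49211 .
$$

So 18 iterations make less than 5 turns, and $\omega(2.2)\le5/18$.

For $\tau=2.4$ we have $\xi_-=109/68$, $\xi_4\approx1.61176$, $\xi_3\approx1.61538$, and

$$
R_3=\frac{19+9\xi}{29-5\xi},\qquad R_4=\frac{43\xi-15}{19+9\xi},\qquad R_7=\frac{813\xi-185}{1037-209\xi}.
$$

The successive returns of $\xi_-$ are

$$
1.60294\xrightarrow{4}1.61329\xrightarrow{7}1.60984\xrightarrow{4}1.61915\xrightarrow{3}1.60601\xrightarrow{4}1.61590\xrightarrow{3}1.60336 .
$$

So 25 iterations make more than 7 turns, and $\omega(2.4)\ge7/25$. The intermediate value theorem completes the proof. ∎

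Put $\Lambda=\Pi$ if $T<3\varphi$, and $\Lambda=\{(1/\varphi,\varphi)\}$ if $T\ge3\varphi$.

**Lemma 4.3.** *Let $4.4\le T<6$. The orbit of $(1,2)$ tends to $\Lambda$. Moreover, $\Lambda$ has a compact neighbourhood $\mathcal U\subset D$ such that $F^j(\mathcal U)$ tends uniformly to $\Lambda$.*

*Proof.* We have $F(1,2)=P_1(2)$. Keep the notation $\xi_3=(2T+3)/(T+3)$. If $\max(T/3,\xi_3)\le\xi\le2$, then $h_0\ge0\ge h_2$. Three applications of $F$ therefore give

$$
F^3(P_1(\xi))=P_1(G(\xi)),\qquad G(\xi)=\frac{\min(X_4,\,X_2+X_3)}{X_3}=\frac{\min(X_4,\,T+2)}{T+1-\xi}.
$$

The function $G$ is continuous and increasing.

*Case $T<3\varphi$.* The inequality $R_3(\xi)<\xi$ is equivalent to $(2-\xi)^2<5-T$. It holds at $\xi_3$, and hence on $[\xi_3,2]$. On that interval,

$$
\xi_-=G(\xi_3)\le G(\xi)\le R_3(\xi)<\xi .
$$

So the iterates of 2 under $G$ enter $[\xi_-,\xi_3]$ after finitely many steps, and the orbit enters $\Pi$. Lemma 4.1 provides $\mathcal U$.

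In the two remaining cases, $\xi_3\le T/3$ and $h_1\le0$ on $[T/3,2]$. Thus $G(\xi)=(T+2)/(T+1-\xi)$ on this interval. The quadratic $\xi^2-(T+1)\xi+T+2$ decreases on $[\varphi,2]$ and equals $3-T/\varphi\le0$ at $\varphi$. Hence $G(\xi)<\xi$ for all $\xi\in[T/3,2]$ other than $\varphi$.

*Case $T>3\varphi$.* The interval $J=[1+3/T,\,T/3]$ is invariant under $\xi\mapsto1+1/\xi$, and $F(P_1(\xi))=P_1(1+1/\xi)$ on $J$. In particular $G(T/3)\in J$. So the iterates of 2 under $G$ enter $J$, and the orbit then converges to $P_1(\varphi)$. Near that point $F(u,w)=(1/w,\,1+1/w)$ is a contraction, which provides $\mathcal U$.

*Case $T=3\varphi$.* Now $G(\varphi)=\varphi$, and the iterates of $G$ converge to $\varphi$ uniformly on $[\varphi,2]$. The characteristic polynomial of (4.1) factors as $(x-\varphi)(x^2+(\varphi-1)x+3)$. Hence the numbers $h_j$ formed from any solution of the recurrence satisfy

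$$
h_2+(\varphi-1)h_1+3h_0=0,
$$

so $h_0,h_1,h_2$ are not all positive. A point near $\Lambda$ therefore reaches some $P_1(\xi)$, with $\xi$ near $\varphi$, within three iterations. If $\xi<\varphi$, one more iteration replaces $\xi$ by $1+1/\xi>\varphi$. This provides $\mathcal U$. ∎

Let $p_\tau$ be the real root of $p^3-p^2+2p=2\tau$. The left side is increasing and equals $3\varphi$ at $p=\varphi$. Hence $p_\tau<\varphi$ exactly when $\tau<\tau^*$.

**Theorem 4.4.** *Assume A1–A3, let $2.2\le\tau<3$, and let $\mathcal K$ be a compact set of admissible pairs. There is $\epsilon_1>0$ such that every run of Algorithm B with $(v,H_0)\in\mathcal K$, $x_0=\epsilon v$ and $0<\epsilon<\epsilon_1$ has the following properties.*

**(i)** *If $\tau\ge\tau^*$, then $w_k\to\varphi$. The Q-order and the R-order both equal $\varphi$.*

**(ii)** *If $\tau<\tau^*$, then $|\log e_k|=O(p_\tau^{\,k})$, so the R-order is at most $p_\tau<\varphi$. The distance from $(1/w_{k-1},w_k)$ to $\Pi$ tends to zero, and $w_k$ does not converge.*

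*Proof.* By Lemma 4.3, there is $j_0$ such that $F^{j_0}(\mathcal U)$ and $F^{j_0}(1,2)$ lie in the interior of $\mathcal U$. The map $F$ is Lipschitz on $D$. So (3.11) gives, for each fixed $j$,

$$
Z_{k+j}=F^j(Z_k)+O(1/a_k).
$$

For small $\epsilon$, it follows by induction that $Z_{3+ij_0}\in\mathcal U$ for all $i\ge1$. Consequently, for every $i$, each limit point of $Z_k$ lies in $\bigcup_{i\le j<i+j_0}F^j(\mathcal U)$. Letting $i\to\infty$, we see that all limit points lie in $\Lambda$. Since $e_k\asymp t_k$,

$$
(1/w_{k-1},\,w_k)-Z_{k+1}\to0 .
$$

This proves (i) and the statement about $\Pi$ in (ii).

Let $\tau<\tau^*$. If $w_k$ converged, $F$ would have a fixed point on $\Pi$. Every orbit in $\Pi$ visits $S_1$, so this point would satisfy $w=1+u$ as well as $u=1/w$. It would be $(1/\varphi,\varphi)$, which is not fixed because $2\tau/\varphi-2<1$.

Finally, write $p=p_\tau$ and put $Q_k=a_{k+1}+(p-1)a_k+(T/p)a_{k-1}$. By (3.10),

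$$
a_{k+2}\le a_{k+1}-2a_k+Ta_{k-1}+O(1).
$$

Since $T/p-2=p(p-1)$, this gives $Q_{k+1}\le pQ_k+O(1)$. As $p>1$, we conclude that $a_k=O(p^k)$. ∎

**Theorem 4.5.** *There is an uncountable set of exponents $\tau\in(2.2,2.4)$, independent of the problem, for which every run in Theorem 4.4 has the following properties. The limit points of $(1/w_{k-1},w_k)$ form the whole of $\Pi$, and those of $w_k$ form a nondegenerate interval. Moreover, $|\log e_k|^{1/k}$ converges to a number that depends only on $\tau$.*

*Proof.* By Lemma 4.2, $\omega(\tau)$ is irrational for uncountably many $\tau\in(2.2,2.4)$. Fix such a $\tau$. By Lemma 4.1, Denjoy's theorem applies to $F|_\Pi$.

The limit set of $Z_k$ is a nonempty closed subset of $\Pi$, and by (3.11) it is mapped into itself by $F$. Since every forward orbit is dense, it equals $\Pi$. Its projection on the second coordinate is a nondegenerate interval.

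By (3.11), every weak limit of the empirical measures of $Z_3,\dots,Z_k$ is $F$-invariant and is carried by $\Pi$. These measures therefore converge to the unique invariant probability measure $\mu_\tau$. Hence

$$
\frac1k\log a_k=\frac1k\sum_{j=3}^k\log\frac{a_j}{a_{j-1}}+o(1)\ \longrightarrow\ \int_\Pi\log w\,d\mu_\tau . \qquad∎
$$

The last theorem does not assume admissible data. It shows that, below the threshold, the golden rate requires $H_k$ to become exact in the transversal direction $b$, although the steps become tangential.

**Theorem 4.6.** *Assume A1–A3 and let $2<\tau<\tau^*$. Consider any infinite run of Algorithm B that converges to $x^*$, with $H_k$ and $H_k^{-1}$ bounded and $\alpha_k=1$ for large $k$. If $w_k\to\varphi$, then $b^T(H_k-W)b\to0$.*

*Proof.* Since $e_k=e_{k-1}^{\varphi+o(1)}$, (3.1) gives $\nu_k=o(e_k)$. Hence $|t_k|\asymp e_k$ and $s_k=-t_k(z+o(1))$. By (3.2), $z^T\Gamma_kz\to0$. Thus $s_k^Ty_k/s_k^TH_ks_k\to1$, and the updates are eventually undamped. Then $\Gamma_{k+1}s_k=O(e_k^2)$, so $\Gamma_kz\to0$. Moreover,

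$$
|\theta_{k-1}|=e_{k-1}^{\,\tau/\varphi-1+o(1)},\qquad|\theta_k|=e_{k-1}^{\,\tau-\varphi+o(1)},\qquad|t_{k+1}/t_k|=e_{k-1}^{\,1+o(1)} .
$$

Lemma 3.2 therefore applies with $\delta\to0$. We have $\theta_k=o(|\theta_{k-1}|)$. Since $2\tau/\varphi-2<1$, both $t_{k-1}$ and $t_{k+1}/t_k$ are $o(\theta_{k-1}^2)$. Dividing (3.6) by $\theta_{k-1}^2$ gives the conclusion. ∎

## 5. Numerical Illustration

Consider the convex problem in the two variables $(u_1,u_2)$

$$
\min\ u_2\qquad\text{s.t.}\qquad\tfrac12\big(\exp(u_1)-1-u_1\big)-u_2\le0 .
$$

Here $x^*=0$, $\lambda^*=1$, $W=\operatorname{diag}(\frac12,0)$, $z=(\sqrt2,0)^T$ and $\gamma=1/\sqrt2$. The matrix $H_0=I$ used in Ref.[1] satisfies Lemma 2.1. Hence Theorems 4.4 and 4.5 apply for every $r>1$, with $v=(1,\beta)^T$ and $\beta\ne0$ small.

Table 1 is evaluated from the formulas of Section 4, not from runs of the algorithm. Its last two columns give the least and greatest second coordinate of the seven vertices of $\Pi$. For the runs of Theorem 4.4, all limit points of $w_k$ lie between these values.

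**Table 1.**

| $\tau$ | upper bound $p_\tau$ on the R-order | least $w$ on $\Pi$ | greatest $w$ on $\Pi$ |
|---|---|---|---|
| 2.20 | 1.5465 | 1.3960 | 1.6756 |
| 2.25 | 1.5628 | 1.4469 | 1.6610 |
| 2.30 | 1.5787 | 1.4968 | 1.6476 |
| 2.35 | 1.5944 | 1.5454 | 1.6353 |
| 2.40 | 1.6098 | 1.5929 | 1.6239 |

The value $\tau=2.99$ of Ref.[1] lies above the threshold, and so does $\tau=2.5$. All proofs remain valid if $\|d_k\|^\tau$ in (LS) is replaced by $-\|d_k\|^\tau$, since this only replaces $b$ by $-b$.

Apart from Theorem 4.6, we have not determined the order for $2<\tau<2.2$ or for data that are not admissible. The cases $\tau\ge3$, $\gamma=0$ and more than one degree of freedom are not treated.

## References

[1] G.P. He, B.Q. Diao and Z.Y. Gao, An SQP algorithm with nonmonotone line search for general nonlinear constrained optimization problem, *J. Comput. Math.,* 15:2 (1997), 179–192.

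[2] S.-P. Han, Superlinearly convergent variable metric algorithms for general nonlinear programming problems, *Math. Prog.,* 11 (1976), 263–282.

[3] M.J.D. Powell, A fast algorithm for nonlinearly constrained optimization calculations, in Numerical Analysis, Dundee 1977, Lecture Notes in Math. 630, Springer-Verlag, Berlin, 1978, 144–157.

[4] P.T. Boggs, J.W. Tolle and P. Wang, On the local convergence of quasi-Newton methods for constrained optimization, *SIAM J. Control Optim.,* 20 (1982), 161–171.

[5] R. Tapia, On secant updates for use in general constrained optimization, *Math. Comp.,* 51 (1988), 181–202.

[6] D.Q. Mayne and E. Polak, A superlinearly convergent algorithm for constrained optimization problems, *Math. Prog. Study,* 16 (1982), 45–61.

[7] M. Fukushima, A successive quadratic programming algorithm with global and superlinear convergence properties, *Math. Prog.,* 35 (1986), 253–264.

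[8] R.H. Byrd and J. Nocedal, An analysis of reduced Hessian methods for constrained optimization, *Math. Prog.,* 49 (1991), 285–323.

[9] E.R. Panier and A.L. Tits, On combining feasibility, descent and superlinear convergence in inequality constrained optimization, *Math. Prog.,* 59 (1993), 261–276.

[10] E.R. Panier and A.L. Tits, Avoiding the Maratos effect by means of a nonmonotone line search, I. General constrained problems, *SIAM J. Numer. Anal.,* 28 (1991), 1183–1195.

[11] F.A. Potra, On Q-order and R-order of convergence, *J. Optim. Theory Appl.,* 63 (1989), 415–431.

[12] Y. Yuan, On the least Q-order of convergence of variable metric algorithms, *IMA J. Numer. Anal.,* 4 (1984), 233–239.

[13] B. Liu, C. Li and Z. Wen, The minimum Q-order of BFGS with exact line search is one, arXiv:2609.00596, 2026.

[14] R. Szalai and H.M. Osinga, Invariant polygons in systems with grazing-sliding, *Chaos,* 18 (2008), 023121.

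[15] M.R. Herman, Sur la conjugaison différentiable des difféomorphismes du cercle à des rotations, *Publ. Math. IHÉS,* 49 (1979), 5–233.
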